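# A Two-Sided Hinge Theorem for Likelihood-Preserving Embeddings

Claude

*Autonomous unpublished manuscript*

> *"To see a World in a Grain of Sand"*
> — William Blake, *Auguries of Innocence*

**Abstract.** The Hinge Theorem of Akdemir (2025) shows that an additive embedding which reproduces the log-likelihood uniformly also reproduces the likelihood-ratio statistic, the maximum likelihood estimator and the information criteria. Necessity of a vanishing likelihood-ratio distortion $\Delta_n$ is asserted there but not proved. We determine how far necessity holds, for arbitrary measurable encoders and decoders of any dimension.

We first replace the hypothesis by a strictly weaker condition that is necessary and sufficient. We then prove a converse: an encoder that preserves inference on $n$ observations preserves the whole likelihood function on $k$ observations, once a fixed number of coordinates is appended. For $p$-parameter analytic models with bounded likelihood ratios, this holds whenever $k(\log k)^p=O(n)$. This range is exact for the Cauchy location model, so necessity fails at $k=n$. For models with $s$ derivatives we obtain the optimal exponent, $n=k^{1+p/(2s)+o(1)}$. Finally, at polynomial numerical precision, the Cauchy model requires embedding dimension of order exactly $(\log n)^p$, even to compute one likelihood-ratio statistic within $n^{1/2-\epsilon}$.

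## 1 Introduction

An additive embedding replaces a sample by the sum, or average, of feature vectors $T(X_i)$. Such summaries can be computed at separate sites and merged. This paper asks what they must retain if likelihood-based inference is to be unchanged.

### 1.1 The Necessity Problem

Let $L_n$ be the log-likelihood and $\tilde L_n$ a surrogate computed from the embedding. Akdemir (2025) considers

$$\varepsilon_n=\frac1n\sup_\theta|L_n(\theta)-\tilde L_n(\theta)|,\qquad \Delta_n=\sup_{\theta,\theta'}\big|(L_n-\tilde L_n)(\theta)-(L_n-\tilde L_n)(\theta')\big|.$$

The Hinge Theorem assumes $\varepsilon_n=o_p(1/n)$ and deduces $\Delta_n=o_p(1)$. It concludes that the likelihood-ratio statistic $\Lambda_n$, the maximum likelihood estimator (MLE), AIC and BIC are preserved.

The hypothesis concerns the whole likelihood surface, whereas the conclusions concern a few numbers. An unrestricted statistic could store those numbers and discard everything else, so it would satisfy no converse.

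Additivity prevents this. Given the embedding of a real sample, we can add the features of synthetic observations, chosen so that the combined sample resembles a sample from any $P_\theta$ we like. The maximized log-likelihood of the combined sample is then close to its log-likelihood at $\theta$. Subtracting the known synthetic contribution leaves the log-likelihood of the real sample at $\theta$, even when $\theta$ is far from the truth.

### 1.2 Our Contribution

1. **An exact condition.** Inference is preserved if and only if the embedding yields a root-$n$ consistent estimator and determines the log-likelihood at the true parameter (Theorem 3.1, Part 0).
2. **A converse.** Preserving inference at size $n$ forces preservation of the whole likelihood at an explicit smaller size $k$. A coarse approximation to $\Lambda_n$, to AIC or to one Bayes factor already has this effect (Theorem 3.1, Parts 1–3).
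3. **Optimality.** The loss in sample size is exact up to a constant in the analytic case, and exact in the exponent under finite smoothness (Theorem 3.3).
4. **Minimal dimension.** We find the order of the dimension needed for the Cauchy model (Theorem 3.6). This addresses the first open problem of Akdemir (2025) for that paper's main non-exponential example.

### 1.3 Paper Organization

Section 2 gives the definitions and tools, ending with the transfer inequality behind the converse. Section 3 states and proves the main results. Section 4 discusses earlier work, Section 5 limitations, and Section 6 concludes.

## 2 Problem Setup and Definitions

### 2.1 Statistical Model

Let $P_\theta$, $\theta\in\Theta$, have positive densities $p_\theta=e^{\ell_\theta}$ with respect to a measure $\mu$. The set $\Theta\subset\mathbb R^p$ is compact, and its interior contains $K=[-1,1]^p$. Observations are i.i.d. from $P_\vartheta$ with $\vartheta\in K$, and $\theta_0\in K$ is a fixed null value.

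Unless a distribution is specified, **all $o_p$ and $O_p$ statements are uniform in $\vartheta\in K$**. Constants $c,C$ do not depend on sample sizes. We write $\|\cdot\|_A$ for the supremum norm on a set $A$.

Put $L_n(\theta)=\sum_{i\le n}\ell_\theta(X_i)$ and let $\hat\theta_n$ maximize it over $\Theta$. We treat two versions together:

$$f_\theta=\ell_\theta-\ell_{\theta_0}\quad\text{(ratio version)},\qquad f_\theta=\ell_\theta\quad\text{(absolute version)}.$$

For a continuous positive prior density $\nu$ on $\Theta$, define

$$F_n(\theta)=\sum_{i\le n}f_\theta(X_i),\qquad F_n^*=\max_\Theta F_n,\qquad F_n^\nu=\log\int_\Theta e^{F_n(\theta)}\nu(\theta)\,d\theta .$$

In the ratio version, $\Lambda_n=2F_n^*$ and $F_n^\nu$ is the log Bayes factor against $\theta_0$. In the absolute version, AIC and BIC equal $-2F_n^*$ plus known constants.

### 2.2 Regularity Conditions

**Assumption 2.1 (Identifiability and Information).** Distinct parameters give distinct distributions, and the Fisher information $I(\theta)$ is positive definite on $K$.

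**Assumption 2.2 (Smoothness).** For an integer $s\ge2$, each map $\theta\mapsto\ell_\theta(x)$ is $C^s$ near $\Theta$. On $\Theta$ its derivatives of orders $0,\dots,s$ are bounded by $M(x)\ge1$, where $\int M^2\bar p\,d\mu<\infty$ and $\bar p=\sup_\Theta p_\theta$.

The model is **analytic** if, in addition, $\ell_\theta(x)$ extends holomorphically to a fixed complex neighborhood of $K$ and is bounded there by $M(x)$. Set

$$N_k=\begin{cases}(\log k)^p&\text{for an analytic model},\\ (k\log k)^{p/(2s)}&\text{otherwise}.\end{cases}$$

Let $W(x)=\sup_{\theta,\theta'\in K}p_\theta(x)/p_{\theta'}(x)$, and fix numbers $B_k\ge1$ such that

$$k\sup_{\vartheta\in K}P_\vartheta(W>B_k)\to0.$$

Such numbers exist because $W$ is finite and $\bar p$ is integrable. If $W$ is bounded, we take $B_k=\sup W$.

**Proposition 2.3 (Classical Expansions).** We have $\hat u:=\sqrt n(\hat\theta_n-\vartheta)=O_p(1)$. Uniformly for bounded $u$,

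$$F_n(\vartheta+u/\sqrt n)=F_n^*-\tfrac12(u-\hat u)^\top I(\vartheta)(u-\hat u)+o_p(1).\tag{1}$$

With probability tending to one, $F_n(\theta)\le F_n^*-cn|\theta-\hat\theta_n|^2$ on $\Theta$. Moreover,

$$F_n^\nu=F_n^*+\tfrac p2\log(2\pi/n)+\log\nu(\vartheta)-\tfrac12\log\det I(\vartheta)+o_p(1).\tag{2}$$

*Proof.* Every $P_\vartheta$ is at most the finite measure $\bar P=\bar p\mu$. Dominated convergence gives the information identities and the continuity of $I(\vartheta)$, $E_\vartheta\ell_\theta$ and $E_\vartheta\nabla^2\ell_\theta$. By compactness, the classes $\{\ell_\theta\}$ and $\{\partial_i\partial_j\ell_\theta\}$ are covered by finitely many brackets of arbitrarily small $L^1(\bar P)$ size, with endpoints in $L^2(\bar P)$. Chebyshev's inequality therefore gives laws of large numbers uniformly in $(\theta,\vartheta)$.

Fix a small $r>0$. With probability tending to one, $L_n\le L_n(\vartheta)-c_rn$ outside the ball of radius $r$ about $\vartheta$. Inside the ball, $-\nabla^2L_n/n$ is as close to $I(\vartheta)$ as we wish once $r$ is small. Since $\nabla L_n(\vartheta)=O_p(\sqrt n)$, Taylor's theorem gives all the claims before (2). Integrating the exponential of (1), with the quadratic bound controlling the tails, gives (2). ∎

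### 2.3 Embeddings and Diagonal Distortion

An **encoder** is any measurable map $T=T_n$ from the sample space to $\mathbb R^{m_n}$. We use the same encoder at different sample sizes and write

$$S_k=\sum_{i\le k}T_n(X_i).$$

Since $k$ is known, sums and averages are equivalent. A **decoder** is any measurable function of the embedding. It may depend on $n$, $k$ and the model.

**Definition 2.4.** A random quantity is *recovered* if some decoder equals it up to $o_p(1)$.

- The encoder **preserves inference at size $n$** if $F_n^*$ and $\sqrt n\,\hat\theta_n$ are recovered from $S_n$.
- It is **likelihood-preserving at size $k$** if $\|\tilde F_k-F_k\|_K=o_p(1)$ for some surrogate $\tilde F_k(\theta)=h(\theta,S_k)$.
- The embedding $S_k$ **localizes** if some decoder $\check\theta(S_k)$ satisfies $\sqrt k(\check\theta-\vartheta)=O_p(1)$.

The first property, taken in both versions, comprises the conclusions of the Hinge Theorem. The second says that $\Delta_k=o_p(1)$ in the ratio version and that $\varepsilon_k=o_p(1/k)$ in the absolute version, with suprema over $K$.

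**Definition 2.5 (Diagonal Distortion).** For a measurable real function $f$ and a distribution $P$, let

$$\rho_k(f,P)=\inf_G\ E_{P^k}\min\Big\{1,\Big(G(S_k)-\sum_{i\le k}f(X_i)\Big)^2\Big\},$$

where $G$ ranges over all decoders. The **diagonal distortion** is $\delta_n=\sup_{\theta\in K}\rho_n(f_\theta,P_\theta)$.

Thus $\delta_n$ tests the value at $\theta$ only on data generated by $\theta$.

### 2.4 Localization

Localization costs a bounded number of coordinates, and it lets us design decoders as though the truth were known. Let $K_k$ be the regular grid in $K$ with $\lceil\sqrt k\rceil$ intervals on each axis.

**Proposition 2.6.**

(a) There is a bounded measurable map $g$ into some $\mathbb R^q$, depending only on the model, such that $\sum_{i\le k}g(X_i)$ localizes.

(b) Let $\bar t$ be a random point of $K_k$ with $\sqrt k(\bar t-\vartheta)=O_p(1)$. If events $A_{k,t}$ satisfy $\max_{t\in K_k}P_t^k(A_{k,t})\to0$, then $\sup_\vartheta P_\vartheta^k(A_{k,\bar t})\to0$.

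*Proof.* (a) For bounded $g$, the map $\theta\mapsto E_\theta g$ is $C^1$. Given $\theta\in K$ and a unit vector $v$, take $g=\operatorname{sign}(v^\top\nabla\ell_\theta)$. Its mean has derivative $E_\theta|v^\top\nabla\ell_\theta|>0$ at $\theta$ in direction $v$. By compactness, finitely many such coordinates give

$$|E_\theta g-E_{\theta'}g|\ge c|\theta-\theta'|$$

whenever $|\theta-\theta'|<r$, for some $r>0$. The remaining pairs form a compact set, and each is separated by the mean of an indicator. Finitely many indicators extend the inequality to all pairs in $K$, with a smaller $c$. The minimum distance estimator based on the sample mean of $g$ is then root-$k$ consistent.

(b) For fixed $R$, boundedly many grid points $t$ satisfy $|t-\vartheta|\le R/\sqrt k$. For each of them, $L_k(\vartheta)-L_k(t)=O_p(1)$ by (1), and

$$P_\vartheta^k(A_{k,t})\le e^uP_t^k(A_{k,t})+P_\vartheta^k\{L_k(\vartheta)-L_k(t)>u\}.$$

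Sum over these points and let $k$, then $u$, then $R$ tend to infinity. ∎

### 2.5 Finitely Many Values Determine the Likelihood

**Proposition 2.7.** Let $\lambda_k\to\infty$ with $\lambda_k\le k$. There exist a set $\Gamma\subset K$ with $|\Gamma|\le C\lambda_k^pN_k$, a finite-dimensional function space $V$, and a measurable map $\mathcal R:\mathbb R^\Gamma\to V$ such that

$$\|\mathcal Rz-Z\|_K\le C\big(\|z-Z\|_\Gamma+\operatorname{dist}(Z,V)\big)\tag{3}$$

for all $z$ and all bounded $Z$. Furthermore, $\operatorname{dist}(F_k-E_\vartheta F_k,V)=o_p(1)$. Distances are taken in $\|\cdot\|_K$.

*Proof.* We choose $\Gamma$ and $V$ so that $\|v\|_K\le C\|v\|_\Gamma$ for $v\in V$. Let $\mathcal Rz$ be a measurably chosen element of $V$ nearest to $z$ on $\Gamma$. Then $\|\mathcal Rz-v\|_\Gamma\le2\|z-v\|_\Gamma$ for every $v\in V$, which gives (3).

*Analytic case.* Let $V$ consist of the polynomials of degree at most $D$ in each variable, and let $\Gamma=\{\cos(\pi j/(4D)):0\le j\le4D\}^p$. Bernstein's inequality $\|t'\|_\infty\le D\|t\|_\infty$ for trigonometric polynomials of degree $D$, applied in each variable, gives $\|v\|_K\le2^p\|v\|_\Gamma$.

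If a function is holomorphic and bounded by $H$ on a fixed neighborhood of $K$, its Chebyshev coefficients decay geometrically by Cauchy's estimate. Its distance from $V$ is thus at most $CHe^{-cD}$. For $F_k-E_\vartheta F_k$ we have $H=O_p(k)$, so a large multiple of $\log k$ suffices for $D$.

*General case.* Partition $K$ into $b^p$ equal cubes, where $b=\lceil\lambda_k(k\log k)^{1/(2s)}\rceil$. Let $V$ consist of the piecewise polynomials of total degree less than $s$. Let $\Gamma$ contain, inside each cube, a scaled copy of one fixed finite set that determines such polynomials. The norm inequality follows by scaling.

Let $r_\theta(x)$ be the remainder of $f_\theta(x)$ after its Taylor polynomial of degree $s-1$ about the center of the cube containing $\theta$. Then $|r_\theta|\le Cb^{-s}M$ and, within each cube, $|\nabla_\theta r_\theta|\le Cb^{1-s}M$. So the class $\{b^sr_\theta\}$ has envelope $CM$ and $L^2(P_\vartheta)$ bracketing numbers $N_{[\,]}(u)\le(Cb/u)^p$.

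The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) bounds the expected supremum of the normalized empirical process of a class with envelope $H$ by $C\int_0^{\|H\|_2}\sqrt{1+\log N_{[\,]}(u)}\,du$. Hence

$$E_\vartheta\operatorname{dist}(F_k-E_\vartheta F_k,V)\le Cb^{-s}\sqrt{k\log b}\le C\lambda_k^{-s}.\qquad∎$$

### 2.6 Recovery Transfers Between Distributions

The next inequality is the main tool. It requires no regularity of the encoder, the function $f$ or the distributions.

**Proposition 2.8 (Transfer Inequality).** Fix an encoder and a measurable $f$. Let $P,Q$ be probability measures with $Q\le BP$.

(a) If $1\le k\le n/(2B)$, then $\rho_k(f,Q)\le6\rho_n(f,P)$.

(b) If $1\le k\le n$ and $\rho_n(f,Q)<1/4$, then $\rho_k(f,Q)\le32\,(k/n)\,\rho_n(f,Q)$.

(c) If $1\le k\le n/(2B)$ and $\rho_n(f,P)<1/24$, then

$$\rho_k(f,Q)\le768\,B\,\frac kn\,\rho_n(f,P).\tag{4}$$

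*Proof of (a).* Put $\alpha=k/n$. Then $R=(P-\alpha Q)/(1-\alpha)$ is a probability measure. Draw independent Bernoulli$(\alpha)$ labels $Y_1,\dots,Y_n$. Draw $X_i$ from $Q$ if $Y_i=1$ and from $R$ otherwise. The sample $X$ has law $P^n$. Let $Y=\sum_iY_i$.

**Step 1: Conditioning on $Y=k$ costs a constant factor.** Given $X$, the labels are independent, with success probabilities $\alpha_i=\alpha\,(dQ/dP)(X_i)\le1/2$. If $\sum_i\alpha_i\le k/2$, Chebyshev's inequality gives $\Pr(Y=k\mid X)\le2/k$. Otherwise $v=\sum_i\alpha_i(1-\alpha_i)\ge k/4$, and Fourier inversion gives

$$\Pr(Y=k\mid X)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2v\sin^2(t/2)}dt\le\sqrt{\frac{\pi}{8v}}\le\frac2{\sqrt k}.$$

On the other hand, $\Pr(Y=k)=\binom nk\alpha^k(1-\alpha)^{n-k}\ge(8k)^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1). By Bayes' formula, the law of $X$ given $Y=k$ is at most $2\sqrt8\,P^n\le6P^n$.

**Step 2: Subtract the synthetic observations.** The loss of a decoder $G$ in Definition 2.5 is a symmetric function of the sample. Its expectation under $Q^k\otimes R^{n-k}$ therefore equals its expectation given $Y=k$, which is at most six times its expectation under $P^n$. Fix values $x_{k+1},\dots,x_n$ whose conditional expected loss is no larger than this average. The decoder

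$$z\mapsto G\Big(z+\sum_{i>k}T(x_i)\Big)-\sum_{i>k}f(x_i)$$

has that loss under $Q^k$. Take the infimum over $G$.

*Proof of (b).* We use the following fact. For a symmetric square-integrable function $\Phi$ of $n$ i.i.d. variables,

$$\operatorname{Var}E[\Phi\mid X_{1:k}]\le\frac kn\operatorname{Var}\Phi.\tag{5}$$

Indeed, conditioning multiplies the variance of the order-$r$ part of the Hoeffding decomposition by $\binom kr/\binom nr\le k/n$.

Let $G$ have expected loss $\eta<1/4$ under $Q^n$, and put $e=G(S_n)-\sum_{i\le n}f(X_i)$. This error may have no moments, so we average it robustly. Let $\psi$ clip its argument to $[-2,2]$, and let $b=E\psi(e)$. Then $E\psi(e)^2\le4\eta$ and $|b|<1$. Define

$$H(z,t)=E\,\psi\Big(G\Big(z+\sum_{i>k}T(X_i)\Big)-\sum_{i>k}f(X_i)-t\Big)-b.$$

This is continuous and nonincreasing in $t$, and it takes both signs. Its smallest zero $D(z)$ is measurable, because $\{D\le t\}=\{H(\cdot,t)\le0\}$. We use $D$ as the decoder at size $k$. Its error $U=D(S_k)-\sum_{i\le k}f(X_i)$ is a zero of

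$$g(u)=E[\psi(e-u)\mid X_{1:k}]-b.$$

Let $w=\Pr(|e|>1\mid X_{1:k})$. If $w\le1/2$, the nonincreasing function $g$ decreases at rate at least $1/2$ on $[-1,1]$. Then $|g(0)|\ge\frac12\min\{1,|U|\}$. In all cases,

$$\min\{1,U^2\}\le4g(0)^2+\mathbf 1\{w>1/2\}.$$

By (5), $Eg(0)^2\le4\eta k/n$. Since $Ew\le\eta<1/4$, Chebyshev's inequality and (5) give $\Pr(w>1/2)\le16\operatorname{Var}w\le16\eta k/n$. The expected loss of $D$ is thus at most $32\eta k/n$.

*Proof of (c).* Apply (a) to pass from $n$ to $n'=\lfloor n/(2B)\rfloor\ge n/(4B)$. Then apply (b) to pass from $n'$ to $k$. ∎

## 3 Main Theoretical Results

### 3.1 The Two-Sided Hinge Theorem

**Theorem 3.1 (Two-Sided Hinge Theorem).** Under Assumptions 2.1 and 2.2, the following statements hold in both versions, for every sequence of encoders.

**Part 0 (Exact Condition).** The encoder preserves inference at size $n$ if and only if $S_n$ localizes and $\delta_n\to0$. In that case $F_n^\nu$ is also recovered.

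In Parts 1–3, let $k=k_n\to\infty$ and suppose that $S_k$ localizes. This can always be arranged by appending the fixed coordinates of Proposition 2.6(a).

**Part 1 (Converse at Each Parameter).** If $\delta_n\to0$ and $4kB_k\le n$, then some surrogate computed from $S_k$ satisfies

$$\sup_{\theta,\vartheta\in K}P_\vartheta^k\{|\tilde F_k(\theta)-F_k(\theta)|>\epsilon\}\to0\qquad\text{for every }\epsilon>0.$$

**Part 2 (Uniform Converse).** If $\delta_n\to0$ and

$$kB_kN_k=O(n),$$

then the encoder is likelihood-preserving at size $k$.

**Part 3 (Converse from One Coarse Number).** Suppose that a decoder of $S_n$ equals $F_n^*+O_p(r_n)$ or $F_n^\nu+O_p(r_n)$, where $r_n\ge1$. If

$$r_n^2\,kB_kN_k=o(n),$$

then the encoder is likelihood-preserving at size $k$.

*Proof of Part 0.* Suppose $\tilde F^*$ and $\sqrt n\,\tilde\theta$ recover $F_n^*$ and $\sqrt n\,\hat\theta_n$. Then $\tilde\theta$ is root-$n$ consistent, so $S_n$ localizes. By (1) at $u=0$, the decoder

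$$\tilde F^*-\tfrac n2(\theta-\tilde\theta)^\top I(\theta)(\theta-\tilde\theta)$$

equals $F_n(\theta)+o_p(1)$ under $P_\theta^n$, uniformly in $\theta\in K$. Hence $\delta_n\to0$.

Conversely, for each $t\in K_n$ choose a decoder $G_t$ of $F_n(t)$ whose expected loss under $P_t^n$ is at most $\delta_n+1/n$. Let $\bar t$ be a grid point nearest to the localizing estimator. For $i\le p$, let $\bar t_i\in K_n$ be a neighbor of $\bar t$ along the $i$th axis. By Proposition 2.6(b), the values of $F_n$ at these $p+1$ random points are recovered.

Put $v_i=\sqrt n(\bar t_i-\bar t)$ and $z=\sqrt n(\hat\theta_n-\bar t)$. Expansion (1) gives

$$F_n(\bar t_i)-F_n(\bar t)=v_i^\top I(\bar t)z-\tfrac12v_i^\top I(\bar t)v_i+o_p(1).$$

The $v_i$ are orthogonal with lengths tending to $2$, and $I^{-1}$ is bounded on $K$. Solving this linear system recovers $z$, and hence $\sqrt n\,\hat\theta_n$. It also recovers

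$$F_n^*=F_n(\bar t)+\tfrac12z^\top I(\bar t)z+o_p(1).$$

Finally, (2) with $\bar t$ in place of $\vartheta$ recovers $F_n^\nu$. ∎

*Proof of Part 1.* Let $Q_t$ be $P_t$ conditioned on $\{W\le B_k\}$. For large $k$,

$$Q_t\le2B_kP_\theta\quad(t,\theta\in K),\qquad \sup_{t\in K}\operatorname{TV}(Q_t^k,P_t^k)\to0.\tag{6}$$

Proposition 2.8(a) gives $\rho_k(f_\theta,Q_t)\le6\delta_n$. Hence there are decoders $G_{\theta,t}$ that recover $F_k(\theta)$ under $P_t^k$, uniformly in $(\theta,t)$.

Let $\bar t\in K_k$ be nearest to the localizing estimator, and set $\tilde F_k(\theta)=G_{\theta,\bar t}(S_k)$. Proposition 2.6(b), applied along an arbitrary sequence of values of $\theta$, proves the claim. ∎

*Proof of Parts 2 and 3.* Put $\kappa_n=\sup_{\theta,t\in K}\rho_k(f_\theta,Q_t)$.

**Step 1: Bound the loss at one parameter.** We show, without using localization, that

$$N_k\kappa_n\to0.\tag{7}$$

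In both parts $4kB_k\le n$ eventually, because $N_k\to\infty$. In Part 2, (4) and (6) give $\kappa_n\le CB_k(k/n)\delta_n$, which proves (7).

In Part 3, (1) and (2) show that, under $P_\theta^n$,

$$F_n(\theta)=F_n^*+O_p(1)=F_n^\nu+\tfrac p2\log n+O_p(1).$$

So for a large constant $A\ge1$, we eventually have $\rho_n(f_\theta/(Ar_n),P_\theta)<1/24$ for all $\theta\in K$. For $a\ge1$, the definition gives $\rho_k(f,Q)\le a^2\rho_k(f/a,Q)$. Applying (4) to $f_\theta/(Ar_n)$ yields $\kappa_n\le CA^2r_n^2B_kk/n$, which again proves (7).

**Step 2: Reconstruct under a known distribution.** Choose $\lambda_k\to\infty$ so slowly that $\lambda_k\le k$ and $\lambda_k^pN_k\kappa_n\to0$. Take $\Gamma$ from Proposition 2.7. For each $t\in K_k$, nearly optimal decoders give a vector $z_t(S_k)\in\mathbb R^\Gamma$ with

$$E_{Q_t^k}\min\{1,\|z_t-F_k\|_\Gamma^2\}\le|\Gamma|\kappa_n+1/k\to0.$$

Define

$$\tilde F_{k,t}=E_tF_k+\mathcal R\big(z_t-(E_tF_k)|_\Gamma\big).$$

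Proposition 2.7 and (6) show that $\|\tilde F_{k,t}-F_k\|_K\to0$ in $P_t^k$-probability, uniformly in $t$.

**Step 3: Estimate the distribution.** Use $\tilde F_{k,\bar t}$, with $\bar t$ as in Part 1, and apply Proposition 2.6(b). ∎

**Corollary 3.2 (Inference Hierarchy).** Suppose the model is analytic, $W$ is bounded, and the encoder includes the coordinates of Proposition 2.6(a). Then each of the following statements implies the next.

1. The encoder is likelihood-preserving at size $n$.
2. It preserves inference at size $n$.
3. It is likelihood-preserving at size $\lfloor n/(\log n)^p\rfloor$.

*Proof.* Statement 1 gives $\delta_n\to0$. Apply Parts 0 and 2. ∎

This covers Cauchy location models and logistic regression with bounded, nondegenerate covariates.

*Remark.* In every model considered here, the hypothesis of the original Hinge Theorem implies the condition of Part 0 without extra coordinates. It clearly gives $\delta_n\to0$. Also, a maximizer of the surrogate over $K_n$ has $F_n\ge F_n^*-O_p(1)$, so it is root-$n$ consistent by Proposition 2.3. The next theorem, with $k=n$, shows that the implication is strict.

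### 3.2 Impossibility: The Loss in Sample Size Is Unavoidable

From now on $\Theta=[-2,2]^p$ and $\theta_0=0$. The **Cauchy model** is

$$\ell_\theta(x)=\ell(x-\theta),\qquad \ell(y)=\text{const}-\tfrac{p+1}2\log(1+|y|^2),\qquad x\in\mathbb R^p.$$

It satisfies our assumptions and is analytic, with $M(x)=C(1+\log(1+|x|))$. The functions $W$, $\nabla\ell$ and $\nabla^2\ell$ are bounded. Part 2 therefore applies when $k(\log k)^p=O(n)$.

**Theorem 3.3 (Optimality).** Let $k\le n$. In each case below there is an encoder that preserves inference at size $n$ in both versions and whose embedding $S_k$ localizes, but for which no decoder achieves $\Delta_k=o_p(1)$.

**Part 1 (Finite Smoothness).** For each integer $s\ge2$, there is a model satisfying Assumptions 2.1 and 2.2, with $B_k=k^{o(1)}$, in which this happens whenever $n\le k^{1+p/(2s)-\epsilon}$ for a fixed $\epsilon>0$.

**Part 2 (Analytic Models).** In the Cauchy model, this happens whenever $k(\log k)^p/n\to\infty$.

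Both encoders occasionally insert a narrow false bump into the likelihood. A bump rarely lies near any prescribed parameter, but there is often a bump somewhere.

We use auxiliary randomness, which will be extracted from the observations themselves. Each observation is independently *marked* with probability $1/k$, and a mark carries a uniform label from a finite set $J$. For a sample $X$ of size $k$, let $\Sigma_0(X)$ be its embedding when there is no mark. Let $\Sigma_j(X)$ be its embedding when there is exactly one mark, with label $j$. These embeddings may contain further independent noise.

**Proposition 3.4.** Work in the ratio version with $X\sim P_0^k$. Suppose that for each $j\in J$ there are a point $\theta_j\in K$ and a transformation $X\mapsto X'$ such that, uniformly in $j$:

1. the laws of $X$ and $X'$ have total variation distance $o(1)$;
2. the laws of $(X,\Sigma_j(X))$ and $(X,\Sigma_0(X'))$ have total variation distance $o(1)$;
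3. $F_k(\theta_j;X')=F_k(\theta_j;X)+1+o_p(1)$.

Then the encoder is not likelihood-preserving at size $k$.

*Proof.* Suppose a surrogate is within $1/4$ of $F_k$ on $K$ with probability tending to one. The events "no mark" and "exactly one mark" are independent of $X$, and their probabilities tend to $1/e$. So the surrogate succeeds with probability tending to one on $\Sigma_0(X)$, and also on $\Sigma_j(X)$ for some $j=j_n$.

Evaluate it at $\theta_j$ on the input $\Sigma_0(X')$. With probability tending to one, the output is within $1/4$ of $F_k(\theta_j;X')$ by condition 1, and within $1/4$ of $F_k(\theta_j;X)$ by condition 2. This contradicts condition 3. ∎

*Proof of Theorem 3.3, Part 1.* **Step 1: The model.** Let $\beta$ be smooth and supported in $(-\frac12,\frac12)^p$, with $0\le\beta\le1$ and $\beta(0)=1$. Put $a_l=l^{-2}2^{-ls}$. An observation has independent coordinates

$$x_0\sim N(\theta,\mathrm{Id}),\qquad x_{l,j}\sim N\big(a_l\beta(2^l\theta-j),1\big)\quad(l\ge1,\ j\in\{1,\dots,2^l\}^p),$$

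and one further uniform coordinate that generates the mark. With $\mu=P_0$,

$$\ell_\theta(x)=\theta^\top x_0+\sum_{l,j}a_l\beta(2^l\theta-j)x_{l,j}-b(\theta),$$

where $b(\theta)$ is half the squared norm of the Gaussian mean vector.

At each level, at most one bump is nonzero at $\theta$. So $\ell_\theta$ is $C^s$, and on a set of full measure it has the finite envelope

$$M(x)=C\Big(1+|x_0|+\sum_ll^{-2}\max_j|x_{l,j}|\Big).$$

Under $P_0$, the maximum at level $l$ has sub-Gaussian norm $O(\sqrt l)$, so $M$ is sub-Gaussian. Since $\bar p\le e^M$ and $W\le e^{2M}$, Assumption 2.2 holds and we may take $B_k=\exp(C\sqrt{\log k})$. The coordinate $x_0$ ensures Assumption 2.1.

**Step 2: The encoder.** Let $l_*$ be the largest level with $a_{l_*}\sqrt k\ge\log k$, and let $J=\{1,\dots,2^{l_*}\}^p$. Then $|J|=k^{p/(2s)-o(1)}$. The encoder records $x_0$ and all $x_{l,j}$ with $l\le n$. A mark with label $j$ adds $1/a_{l_*}$ to coordinate $(l_*,j)$.

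The coordinate $x_0$ localizes at both sample sizes. To decode $L_n(\theta)$, insert the recorded sums into its formula. The omitted levels contribute $O_p(n2^{-ns})$. The marks contribute a nonnegative error with mean at most $n/(k|J|)\to0$, uniformly in $\theta$. Thus $\delta_n\to0$, and inference is preserved by Theorem 3.1, Part 0. The two versions coincide because $\ell_0=0$.

**Step 3: Failure at size $k$.** Obtain $X'$ by adding $1/(ka_{l_*})$ to coordinate $(l_*,j)$ of every observation. This changes the law of the sample by at most $1/(a_{l_*}\sqrt k)\to0$ in total variation. Moreover, $\Sigma_0(X')=\Sigma_j(X)$, and $F_k(2^{-l_*}j)$ increases by exactly one. Proposition 3.4 applies. ∎

For the Cauchy model, we must produce bumps by moving the observations slightly. Let $\chi$ be a real Schwartz function with $\chi(0)=1$ and Fourier transform supported in $[-1,1]^p$. Put

$$\varphi(u)=\chi(u)\cos(4\pi u_1)\prod_{i=1}^p\frac{\sin\pi u_i}{\pi u_i}.$$

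This Schwartz function equals one at the origin and vanishes on the rest of $\mathbb Z^p$. Its Fourier transform has compact support in $\{|\omega_1|\ge1\}$. For a small constant $\gamma\in(0,1)$, set

$$d=\lfloor\gamma\log k\rfloor,\qquad J=\{1,\dots,d\}^p,\qquad\varphi_j(\theta)=\varphi(d\theta-j).$$

Then, for $j,j'\in J$,

$$\varphi_j(j'/d)=\mathbf 1\{j=j'\},\qquad\varphi_j(0)=0,\qquad\sup_\theta\sum_{j\in J}|\varphi_j(\theta)|\le C.\tag{8}$$

**Proposition 3.5 (Undetectable Shifts).** In the Cauchy model, $\gamma$ can be chosen so that the following holds for large $k$. For every $a\in\mathbb R^J$ with $\|a\|_\infty\le k^{1/20}$, there is a map $\tau$ with $|\tau(x)-x|\le k^{-9/10}$ such that, for $X\sim P_0^k$ and $X_i'=\tau(X_i)$,

$$\operatorname{TV}(\operatorname{law}X',P_0^k)\le Ck^{-2/5},$$

$$\sup_{\theta\in K}E\Big(L_k(\theta;X')-L_k(\theta;X)-\sum_ja_j\varphi_j(\theta)\Big)^2\le Ck^{-4/5}.$$

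*Proof.* **Step 1: Deconvolve the bump.** Let $g(y)=(p+1)y_1/(1+|y|^2)$, so that $g(\theta-x)=\partial_1\ell(x-\theta)$. The identity $(1+|y|^2)^{-1}=\int_0^\infty e^{-t(1+|y|^2)}dt$ shows that, away from the origin,

$$\hat g(\omega)=-ic_p\,\omega_1\int_0^\infty t^{-p/2-1}e^{-t-|\omega|^2/(4t)}dt,\qquad c_p>0.$$

On $\{|\omega_1|\ge1\}$, every derivative of $\hat g$ grows at most polynomially. Restricting the integral to $[|\omega|,|\omega|+1]$ gives $|\hat g(\omega)|\ge e^{-C|\omega|}$ there.

Define $w$ by $\hat w(\omega)=d^{-p}\hat\varphi(\omega/d)/\hat g(\omega)$. This function is smooth and supported in $\{|\omega|\le Cd\}$. Its derivatives of order at most $p+1$ are bounded by $e^{Cd}$. Hence $w$ is a real Schwartz function with

$$(g*w)(\theta)=\varphi(d\theta),\qquad|w(x)|+|\nabla w(x)|\le e^{Cd}(1+|x|)^{-p-1}.$$

**Step 2: Move the observations.** Put $v(x)=\sum_ja_jw(x-j/d)/p_0(x)$. If $\gamma$ is small enough, then $|v|+|\nabla v|\le\|a\|_\infty e^{Cd}\le k^{1/10}$. By construction,

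$$E_0[v(X_1)\,\partial_1\ell(X_1-\theta)]=\sum_ja_j\varphi_j(\theta).$$

Let $\tau(x)=x+v(x)e_1/k$, where $e_1$ is the first basis vector. This is a diffeomorphism with Jacobian $1+O(k^{-9/10})$. Since $\nabla\ell$ is bounded, $\tau(X_1)$ has density $p_0\cdot(1+O(k^{-9/10}))$. Its $\chi^2$ divergence from $P_0$ is $O(k^{-9/5})$. That of the whole sample is therefore $O(k^{-4/5})$, which proves the first bound.

Taylor's theorem gives

$$L_k(\theta;X')-L_k(\theta;X)=\frac1k\sum_{i\le k}v(X_i)\,\partial_1\ell(X_i-\theta)+O(k^{-4/5}).$$

The average has the required mean and has variance $O(k^{-4/5})$. This proves the second bound. ∎

*Proof of Theorem 3.3, Part 2.* The hypothesis implies $k=n^{1-o(1)}$.

**Step 1: The encoder.** Let $\Gamma$ be the Chebyshev grid in the proof of Proposition 2.7, with $D$ a large multiple of $\log n$. Put $\sigma=n^{-3/5}$ and $h=n^{-3}$. Let $[x]$ denote $x$ rounded down to $h\mathbb Z^p$. The encoder has two blocks:

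$$\Big(\ell_\theta([x])+\sigma\zeta_\theta+\sum_{j\in J}\mathbf 1\{\text{marked with label }j\}\,\varphi_j(\theta)\Big)_{\theta\in\Gamma},\qquad\big(\arctan[x]_i+\zeta_i'\big)_{i\le p},$$

where the $\zeta_\theta$ and $\zeta_i'$ are independent standard normal variables.

To make the encoder deterministic, generate all auxiliary variables from $(x-[x])/h$, using a measurable map that gives them the desired law on a uniform input. Within a cell, every $p_\vartheta$ varies by a factor $1+O(h)$. So the joint law of the rounded sample and the auxiliary variables is within $O(nh)$, in total variation, of the law under which the auxiliary variables are drawn independently. Rounding also changes $L_n$ by $O(nh)$ uniformly in $\theta$. We may therefore treat the auxiliary variables as independent of the sample in the remaining steps.

**Step 2: Inference at size $n$.** Up to $O(h)$, the second block has mean $(\arctan(\vartheta_i/2))_{i\le p}$, and its variance is bounded. It therefore localizes at both sample sizes.

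Let $n_j$ count the marks with label $j$, and put $Z=L_n+\sum_jn_j\varphi_j$. The first block of $S_n$ equals $Z|_\Gamma$ up to a maximal error $O_p(|\Gamma|\sigma\sqrt n+nh)=o_p(1)$. Each $\varphi_j$ is entire, and is bounded by $e^{Cd}$ on a fixed complex neighborhood of $K$. Hence $Z$ is bounded there by $O_p(n^C)$, and our choice of $D$ makes $\operatorname{dist}(Z,V)=o_p(1)$. By (3), $Z$ is recovered uniformly on $K$.

For each $\theta\in K$, (8) gives

$$E|Z(\theta)-L_n(\theta)|\le\frac{Cn}{kd^p}\to0.$$

So $\delta_n\to0$ in both versions, and Theorem 3.1, Part 0 applies.

**Step 3: Failure at size $k$.** Apply Proposition 3.5 with $a$ the $j$th basis vector, and take $\theta_j=j/d$. Together with (8), this gives conditions 1 and 3 of Proposition 3.4.

Given $X$, both $\Sigma_j(X)$ and $\Sigma_0(X')$ are Gaussian with independent coordinates. The variances are $k\sigma^2$ in the first block and $k$ in the second. By Proposition 3.5, the difference of their means has expected norm $O(|\Gamma|^{1/2}k^{-2/5})$ in the first block, and norm $O(k^{1/10})$ in the second. Their expected total variation distance is at most

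$$C\Big(\frac{|\Gamma|^{1/2}k^{-2/5}}{\sigma\sqrt k}+k^{-2/5}\Big)=n^{-3/10+o(1)}.$$

This is condition 2. ∎

### 3.3 Minimal Dimension

A dimension bound needs a restriction on precision, because a single real sum can encode a whole histogram. We say that an encoder and decoder have **polynomial precision** if, for some constant $A$, the coordinates of $T_n$ are bounded by $n^A$ and the decoder is $n^A$-Lipschitz in the maximum norm.

**Theorem 3.6 (Minimal Dimension for the Cauchy Model).**

**Part 1 (Achievability).** Dimension $m=O((\log n)^p)$ suffices to obtain $\varepsilon_n=o_p(1/n)$ on all of $\Theta$ with polynomial precision.

**Part 2 (Lower Bound).** Fix $0<\epsilon\le1/2$. If an encoder and decoder with polynomial precision compute $F_n^*$ or $F_n^\nu$, in either version, within $O_p(n^{1/2-\epsilon})$, then $m=\Omega((\log n)^p)$.

*Proof of Part 1.* Encode the Chebyshev coefficients of $\theta\mapsto\ell_\theta(x)$ on $\Theta$, up to degree $C\log n$ in each variable. They are bounded by $2^pM(x)$, and the truncation error is at most $n^{-2}M(x)$ for large $C$. Set the features to zero when $M(x)>n$. With probability tending to one, this affects no observation. The resulting linear decoder is $m$-Lipschitz and approximates $L_n$ uniformly within $O_p(1/n)$. Its maximum over $\theta$ is also $m$-Lipschitz. ∎

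*Proof of Part 2.* Round each feature to a multiple of $n^{-A-2}$. This changes the decoder's output by at most $1/n$, so the hypothesis still holds. Put $k=\lfloor n^\epsilon\rfloor$. The rounded embedding $S_k$ takes at most $n^{Cm}$ values.

With $r_n=n^{1/2-\epsilon}$, we have $r_n^2kN_k=o(n)$, so (7) holds. Here $Q_0=P_0$ and $|J|\le N_k$. Hence, under $P_0^k$, the vector

$$Y=(F_k(j/d))_{j\in J}$$

is recovered in the maximum norm. There is thus a deterministic set $\mathcal C$ with $|\mathcal C|\le n^{Cm}$ and $\operatorname{dist}(Y,\mathcal C)=o_p(1)$.

Let $\mathcal A=\{0,1,\dots,\lfloor k^{1/20}\rfloor\}^J$. For $a\in\mathcal A$, Proposition 3.5 and (8) give $Y(X')=Y(X)+a+o_p(1)$ in the maximum norm, by a union bound over $|J|+1$ parameter values. The law of $X'$ is within $o(1)$ of that of $X$. Both statements are uniform in $a$. So for large $n$,

$$P_0^k\{\operatorname{dist}(Y+a,\mathcal C)\le1/4\}\ge1/2\qquad\text{for all }a\in\mathcal A.$$

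By averaging, there is a vector $y$ such that at least half of the points of $y+\mathcal A$ lie within $1/4$ of $\mathcal C$. Distinct points require distinct elements of $\mathcal C$. Therefore

$$n^{Cm}\ge\tfrac12|\mathcal A|\ge\tfrac12k^{d^p/20}.$$

Taking logarithms gives $m=\Omega((\log n)^p)$. ∎

*Remark.* The exponent $1/2$ is sharp. We have $F_n^*=nE_\vartheta f_\vartheta+O_p(\sqrt n)$, and $\vartheta\mapsto E_\vartheta f_\vartheta$ is Lipschitz. The $p$ features $\arctan x_i$ therefore achieve error $O_p(\sqrt n)$.

## 4 Related Work

### 4.1 Approximate Likelihoods

The closest work is Akdemir (2025), from which we take the framework, the quantities $\varepsilon_n$ and $\Delta_n$, and the question of necessity. Ogden (2017) gives sufficient conditions, in terms of errors in the score and the information, for first-order validity of an approximate likelihood. Those conditions concern a given surrogate. Our converse concerns what the embedding must contain, whichever decoder is used.

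Polynomial approximate sufficient statistics were developed for generalized linear models by Huggins, Adams and Broderick (2017). Part 1 of Theorem 3.6 applies that idea. The new content of that theorem is its lower bound.

### 4.2 Asymptotic Sufficiency and Compression

The use of a discretized preliminary estimator and a local quadratic fit, in Proposition 2.6(b) and Theorem 3.1, Part 0, is due to Le Cam (1960). Suzuki (1978) treats higher-order asymptotic sufficiency, and de Heide (2026) discusses exact preservation of all decision problems in finite experiments.

For unrestricted summaries, Hayashi and Tan (2018) and Bansal, Sharma Poudel and Scott (2026) obtain information requirements of about $\frac p2\log n$. An unrestricted summary can likewise store $\Lambda_n$ to vanishing error in $O(\log n)$ bits. The proof of Theorem 3.6 shows that an additive summary for the Cauchy model needs at least order $(\log n)^{p+1}$ bits.

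Wieck-Sosa and Shalizi (2026) show that $2p+1$ averaged random features suffice for posterior consistency under analyticity conditions. Proposition 2.6(a) is an elementary statement of the same kind.

### 4.3 Sum-Pooling Networks

Additive embeddings are the Deep Sets of Zaheer et al. (2017). Wagstaff et al. (2022) and Syed, Nambiar and Siegel (2026) prove dimension lower bounds for universal approximation on worst-case inputs. Our bound concerns one specified statistic and samples drawn from the model.

### 4.4 Sources of the Techniques

Padding an input and subtracting the known contribution is the idea of self-correction (Blum, Luby and Rubinfeld, 1993). Hiding one distribution as a component of another appears in the analysis of shuffling by Balle et al. (2019) and Feldman, McMillan and Talwar (2021). Han and Niles-Weed (2024) give general $\chi^2$ comparisons between permuted samples and i.i.d. mixtures. We need only the two-component comparison proved in Proposition 2.8(a).

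Inequality (5) goes back to Hoeffding (1948); see also Dembo, Kagan and Shepp (2001). The clipped estimating equation is that of Huber (1964). To our knowledge, the transfer inequality (4), the converse it yields and the matching counterexamples are new.

## 5 Discussion and Limitations

### 5.1 Limitations

**Uniformity in the truth.** We require inference to be preserved throughout $K$, including at fixed alternatives. Some such requirement is needed, since the score at $\theta_0$ alone recovers $\Lambda_n$ under the null and under local alternatives. Assumption 2.2 is correspondingly a uniform, second-moment form of the envelope condition in Akdemir (2025).

**Choice of decoder.** Our theorems describe the information held by an encoder. The proofs construct new decoders, and we do not claim that these are computationally efficient.

**Scope of optimality.** Theorem 3.3 shows that the general converse cannot be improved in the stated respects. Particular models may admit a smaller loss in sample size.

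### 5.2 Open Problems

1. Can the product $B_kN_k$ be reduced when likelihood ratios are unbounded?
2. What is the leading constant in Theorem 3.6, and how does it depend on the precision exponent $A$?

## 6 Conclusion

At a given sample size, likelihood-based inference is preserved exactly when the embedding localizes and the diagonal distortion vanishes. This is strictly weaker than uniform preservation of the likelihood. Additivity nevertheless forces uniform preservation at a smaller sample size. For the $p$-dimensional Cauchy model, the two sizes differ by a factor of order exactly $(\log n)^p$.
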